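\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\title{Optimal Equilibria for Time-Inconsistent Stopping:\\ A Short Proof by Sweeping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For infinite-horizon stopping under a log sub-additive discount function, Huang and Zhou showed that the intersection of all closed equilibria is an {\it optimal equilibrium}. In their setting, the state is a one-dimensional continuous strong Markov process that immediately visits both sides of its starting point, the payoff function is continuous and nonnegative, and the discounted payoff has an integrable supremum and vanishes at infinity. We give a short, self-contained proof of this theorem. The state process is run through a sequence of closed equilibria, each repeated infinitely often. The expected payoff never decreases along the successive entry times, and these times increase to the entry time of the intersection. The equilibrium property and optimality follow together, and the assumption that the discounted payoff vanishes at infinity is not needed.
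\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially cannot count on her future selves to carry out the plan she likes best today. Strotz \cite{Strotz55} advises her to determine the plans that will be carried out, now called {\it equilibria}, and then to select the best of them. For stopping problems, Huang and Nguyen-Huu \cite{HN18} formulated equilibria as the fixed points of a best-response operator. The selection problem was taken up by Huang and Zhou, in discrete time \cite{HZ19} and in continuous time \cite{HZ20}. They call an equilibrium {\it optimal} if its value is at least that of every other equilibrium, at every state.

The main result of \cite{HZ20}, Theorem 4.1 there, states that the intersection $R^*$ of all closed equilibria is an optimal equilibrium. It concerns a one-dimensional continuous strong Markov process and a continuous nonnegative payoff function, under four conditions: the discount function is log sub-additive, the process is diffusive (Assumption~\ref{as:diffusive} below), the discounted payoff has an integrable supremum, and the discounted payoff tends to zero. The proof goes from pairs of equilibria to countable families, and then to arbitrary families. Its hardest part is the case of two equilibria, which is settled by a recursive estimate on differences of values.

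Later work has used this theorem or obtained analogues in other models. Bayraktar, Wang, and Zhou \cite{BWZ23} rely on it to compare equilibrium concepts for one-dimensional diffusions. Bayraktar, Zhang, and Zhou \cite{BZZ21} construct an optimal equilibrium by a different iteration, for continuous-time Markov chains with bounded payoffs and bounded jump rates. Huang and Wang \cite{HW21} treat multi-dimensional processes with a reference measure, under Hunt's hypothesis. They obtain optimality within a subclass of equilibria, again by first improving on two equilibria at a time.

In this paper, we prove the theorem of \cite{HZ20} by one construction that handles all equilibria at once. Choose countably many closed equilibria whose intersection is $R^*$, and list them as $R_1,R_2,\dots$ so that {\it each appears infinitely often}. The agent waits until the state is in $R_1$, then until it is in $R_2$, and so on. No such postponement lowers her expected payoff (Lemma~\ref{lem:wait}), and the successive times increase to the entry time of $R^*$ (Lemma~\ref{lem:sweep}). As $R_1$ can be any closed equilibrium, Fatou's lemma shows that $R^*$ does at least as well as each of them. This comparison also shows that $R^*$ is an equilibrium. The resulting Theorem~\ref{thm:main} requires only the first three of the four conditions above.

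The ingredients have clear precedents. Lemma~\ref{lem:wait} is the computation behind \cite[Lemma 3.1]{HZ20}, carried out at an arbitrary stopping time. Lemma~\ref{lem:closure} is the reduction to closed sets in \cite[Section 4.1]{HZ20}. Hitting times that alternate between two equilibria, and the passage to a countable subfamily, also appear in \cite{HZ20}. The device of going through a countable cover so that each member recurs infinitely often comes from Poincar\'e's sweeping ({\it balayage}) method for the Dirichlet problem \cite{Poincare90}. Our contribution is to apply this device to equilibria, and to follow the payoff itself instead of a difference of values. Everything we use from \cite{HZ20} is proved below.

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:basic} proves the inequality for a single postponement. Section~\ref{sec:existence} proves the theorem and compares the argument with earlier ones. Results of \cite{HZ20} are numbered as in its arXiv version.

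\section{The Model and Preliminaries}\label{sec:setup}

Let $X=(X_t)_{t\ge0}$ be a time-homogeneous strong Markov process with continuous paths in an interval $\X\subseteq\R$, and let $(\F_t)_{t\ge0}$ be its augmented filtration. We write $\P^x$ and $\E^x$ for probability and expectation given $X_0=x$, and $\B(\X)$ for the Borel subsets of $\X$. Closed sets and closures are taken relative to $\X$. Stopping times may be infinite, and $\inf\emptyset:=\infty$.

The payoff function $f:\X\to[0,\infty)$ is continuous. The discount function $\delta:[0,\infty)\to(0,1]$ is continuous and non-increasing, with $\delta(0)=1$ and $\delta(t)\to0$ as $t\to\infty$. Throughout, $\delta$ is {\it log sub-additive}, that is,
\begin{equation}\label{DI}
\delta(s)\delta(t)\le\delta(s+t),\quad\forall\, s,t\ge0.
\end{equation}
The discounted payoff is denoted by
\begin{equation}\label{Z}
Z_t:=\delta(t)f(X_t)\quad\hbox{for } t\in[0,\infty),\qquad Z_\infty:=\limsup_{t\to\infty}Z_t.
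\end{equation}
The convention at infinity is the one used in \cite{HZ20}.

\subsection{Equilibria}

If her future selves stop in $R\in\B(\X)$, an agent at $x$ receives $f(x)$ by stopping, and
\[
J(x,R):=\E^x[Z_{\rho_R}],\quad\hbox{where}\ \ \rho_R:=\inf\{t>0:X_t\in R\},
\]
by continuing. She takes the better action and follows $R$ in case of a tie. Her best response is thus
\begin{equation}\label{Theta}
\Theta(R):=\{x\in\X: f(x)>J(x,R)\}\cup\{x\in R: f(x)=J(x,R)\}.
\end{equation}

\begin{definition}
A set $R\in\B(\X)$ is an equilibrium if $\Theta(R)=R$. The collection of equilibria is denoted by $\cE$.
\end{definition}

Since $\rho_\X=0$, the closed set $\X$ is always an equilibrium.

\subsection{Optimal Equilibria}

The value of $R\in\cE$ at $x\in\X$ is $V(x,R):=f(x)\vee J(x,R)$.

\begin{definition}
An equilibrium $\hat R$ is optimal if $V(x,\hat R)\ge V(x,R)$ for all $R\in\cE$ and all $x\in\X$.
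\end{definition}

\section{A Basic Inequality}\label{sec:basic}

For a closed set $R$, we use the entry time
\[
\sigma_R:=\inf\{t\ge0:X_t\in R\}.
\]
By path continuity, this is a stopping time, and $X$ lies in $R$ at this time whenever it is finite. The same holds for $\inf\{t\ge\tau:X_t\in R\}$, for any stopping time $\tau$.

Suppose that, from every state, waiting for $R$ is at least as good as stopping:
\begin{equation}\label{wait}
f(y)\le\E^y[Z_{\sigma_R}],\quad\forall\, y\in\X.
\end{equation}
Then the agent at time $0$ also approves of waiting for $R$ from any later time.

\begin{lemma}\label{lem:wait}
Let $R$ be a closed set satisfying \eqref{wait}. For a stopping time $\tau$, set $\tau':=\inf\{t\ge\tau:X_t\in R\}$. Then $\E^x[Z_\tau]\le\E^x[Z_{\tau'}]$ for all $x\in\X$.
\end{lemma}

\begin{proof}
On $\{\tau=\infty\}$, we have $Z_{\tau'}=Z_\tau$. On $\{\tau<\infty\}$, define $\widetilde Z$ by \eqref{Z} with the shifted path $X_{\tau+\cdot}$ in place of $X$. By \eqref{DI} and $f\ge0$, we have $Z_{\tau+t}\ge\delta(\tau)\widetilde Z_t$ for all finite $t$, and hence also for $t=\infty$. Since $\tau'-\tau$ is the entry time of the shifted path into $R$, the strong Markov property and \eqref{wait} give
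\[
\E^x[Z_{\tau'}\mid\F_\tau]\ \ge\ \delta(\tau)\,\E^{X_\tau}[Z_{\sigma_R}]\ \ge\ \delta(\tau)f(X_\tau)\ =\ Z_\tau\quad\hbox{on }\{\tau<\infty\}.
\]
Taking expectations completes the proof.
\end{proof}

\section{Existence of an Optimal Equilibrium}\label{sec:existence}

The following condition is Assumption 4.1 of \cite{HZ20}.

\begin{assumption}\label{as:diffusive}
For all $x\in\X$ and $t>0$, we have $\min_{s\le t}X_s<x<\max_{s\le t}X_s$ $\P^x$-a.s.
\end{assumption}

\subsection{Reduction to Closed Sets}

Assumption~\ref{as:diffusive} serves only to translate the definition of an equilibrium into \eqref{wait}.

\begin{lemma}\label{lem:closure}
Suppose Assumption~\ref{as:diffusive} holds, and let $R\in\B(\X)$. Then
\begin{itemize}
\item[(i)] $J(x,R)=\E^x[Z_{\sigma_{\overline R}}]$ for all $x\in\X$;
\item[(ii)] $R\in\cE$ if and only if $f\le J(\cdot,R)$ on $\X$, that is, if and only if $\overline R$ satisfies \eqref{wait}.
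\end{itemize}
In particular, the closure of an equilibrium is an equilibrium.
\end{lemma}

\begin{proof}
(i) Write $\sigma:=\sigma_{\overline R}$, so that $\sigma\le\rho_R$. By the strong Markov property and Assumption~\ref{as:diffusive}, a.s.\ on $\{\sigma<\infty\}$ the path takes values both above and below $X_\sigma$ during $(\sigma,\sigma+1/k]$, for every $k\in\N$. Its range over this time interval then contains a neighborhood of $X_\sigma\in\overline R$, and so meets $R$. Hence $\rho_R=\sigma$ $\P^x$-a.s.

(ii) By (i), $J(\cdot,R)=f$ on $R$. Thus \eqref{Theta} is the disjoint union of $\{f>J(\cdot,R)\}$ and $R$. It equals $R$ exactly when the first set is empty.
\end{proof}

\subsection{Sweeping through Closed Sets}

The next lemma is a statement about a single continuous path.

\begin{lemma}\label{lem:sweep}
Let $(R_n)_{n\in\N}$ be a sequence of closed sets in which every term appears infinitely often, and let $F:=\bigcap_nR_n$. Define
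\begin{equation}\label{tau}
\tau_0:=0,\qquad\tau_n:=\inf\{t\ge\tau_{n-1}:X_t\in R_n\},\quad n\ge1.
\end{equation}
Then $\tau_n\uparrow\sigma_F$.
\end{lemma}

\begin{proof}
If $\sigma_F<\infty$, then $X_{\sigma_F}$ lies in every $R_n$, so $\tau_n\le\sigma_F$ by induction. Thus $\tau:=\lim_n\tau_n\le\sigma_F$ in all cases, with equality if $\tau=\infty$. Suppose $\tau<\infty$. For each $m$, we have $X_{\tau_n}\in R_m$ for infinitely many $n$, so $X_\tau\in R_m$ by continuity and closedness. Hence $X_\tau\in F$, which gives $\sigma_F\le\tau$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that Assumption~\ref{as:diffusive} holds and
\begin{equation}\label{integrable}
\E^x\bigg[\sup_{t\in[0,\infty)}\delta(t)f(X_t)\bigg]<\infty,\quad\forall\, x\in\X.
\end{equation}
Then
\[
R^*:=\bigcap_{R\in\cE,\ R\ \text{closed}}R
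\]
is an optimal equilibrium.
\end{theorem}

\begin{proof}
Fix $R\in\cE$ and $x\in\X$. The complements of the closed equilibria form an open cover of $\X\setminus R^*$, which has a countable subcover by Lindel\"of's theorem. So $R^*$ is the intersection of countably many closed equilibria. Add to them the closed equilibrium $\overline R$, and list them as $R_1=\overline R,R_2,R_3,\dots$, each appearing infinitely often. Define $\tau_n$ by \eqref{tau}.

Every $R_n$ satisfies \eqref{wait} by Lemma~\ref{lem:closure}, so $\E^x[Z_{\tau_n}]$ is non-decreasing in $n$ by Lemma~\ref{lem:wait}. By Lemma~\ref{lem:sweep}, $\tau_n\uparrow\sigma_{R^*}$. It follows that $\limsup_nZ_{\tau_n}\le Z_{\sigma_{R^*}}$, by the continuity of $Z$ if $\sigma_{R^*}<\infty$, and by the definition of $Z_\infty$ otherwise. Using Lemma~\ref{lem:closure} and the reverse Fatou lemma, which \eqref{integrable} justifies, we obtain
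\[
f(x)\ \le\ J(x,R)\ =\ \E^x[Z_{\tau_1}]\ \le\ \lim_{n\to\infty}\E^x[Z_{\tau_n}]\ \le\ \E^x[Z_{\sigma_{R^*}}]\ =\ J(x,R^*).
\]
This holds for all $x\in\X$ and all $R$ in the nonempty collection $\cE$. Therefore $f\le J(\cdot,R^*)$, so $R^*\in\cE$ by Lemma~\ref{lem:closure} (ii), and $V(\cdot,R^*)\ge V(\cdot,R)$ for every $R\in\cE$.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{HZ20} is Theorem~\ref{thm:main} with the additional hypothesis that $Z_t\to0$ $\P^x$-a.s.\ for all $x\in\X$. This hypothesis does not follow from the others. Take $X_t=x+t+W_t$ for a standard Brownian motion $W$, with $f(x)=x^+$ and $\delta(t)=1/(1+t)$. Assumption~\ref{as:diffusive} holds by the law of the iterated logarithm. Condition \eqref{integrable} holds because $Z_t\le|x|+1+W_t^+/(1+t)$ and $\P[\sup_tW_t/(1+t)>a]=e^{-2a^2}$ for $a>0$. However, $Z_t\to1$ a.s. By contrast, an optimal equilibrium may fail to exist without \eqref{integrable}; see \cite[Section 6.2]{HZ20}.
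\end{remark}

\begin{remark}
The proof applies unchanged to any nonempty family of closed equilibria. Under the hypotheses of Theorem~\ref{thm:main}, the intersection of such a family is an equilibrium whose value dominates that of each member. The results on two and on countably many equilibria in \cite[Propositions 4.1 and 4.2]{HZ20} are special cases.
\end{remark}

\subsection{Comparison with Earlier Arguments}

After the reduction to closed sets, the proof in \cite{HZ20} has five further parts: monotonicity of values under inclusion (Lemma 3.1 there), the intersection of two equilibria (Proposition 4.1), convergence of hitting times of nested closed sets (Lemma 4.3), countable intersections (Proposition 4.2), and the extraction of a countable subfamily. For two equilibria $R$ and $T$, the difference $J(x,R\cap T)-J(x,T)$ is bounded from below recursively along alternating hitting times. This leaves a remainder involving a product of discount factors, which is shown to vanish by a case analysis.

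Here, the only quantity followed is $\E^x[Z_{\tau_n}]$, which is always discounted to time $0$. It is monotone, so there is no remainder to estimate. Moreover, Lemma~\ref{lem:wait} is applied only to sets already known to be equilibria. Hence no finite intersection has to be examined, and one passage to the limit suffices. The repetition in Lemma~\ref{lem:sweep} takes the place of the nesting of sets that is used in \cite[Lemma 4.3]{HZ20}, and more recently for a finite-horizon problem in \cite[Lemma 3.4]{WZ26}. Optimality needs no separate argument, because the first set in the sequence is the closure of an arbitrary equilibrium.

The proof of \cite[Theorem 2.2]{BZZ21} for Markov chains follows another route. It bounds the largest gain from deviating by a fixed fraction of itself. That argument needs the gain to be bounded, and the expected discount factor over a holding time to be uniformly smaller than one. In the present setting, the payoff may be unbounded and the process leaves every state immediately, so it does not apply directly.

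\end{document}
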